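# On the Least Safe Radius for Subsampled Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $\xi_1,\dots,\xi_N$ be a data set and let $z(\theta):=(l(\theta,\xi_i))_{i\le N}$ be the losses of a model with parameters $\theta$. Fix a continuous convex function $\phi:[0,\infty)\to[0,\infty)$ that vanishes only at $1$. For $z\in\mathbb R^n$ and $r\ge0$, define

$$R_{n,r}(z):=\max_{w\in\mathcal W_n(r)}\frac1n\sum_i w_iz_i,\qquad \mathcal W_n(r):=\Big\{w\in\mathbb R^n_+ \,\Big|\, \sum_i w_i=n,\ \sum_i\phi(w_i)\le nr\Big\}.$$

The min-max problem of interest is to minimize $R_{N,\rho}(z(\theta))$ for a given radius $\rho>0$; see [1, 2, 3, 10]. Our main examples are the Cressie–Read divergences

$$\phi_\alpha(u)=\frac{u^\alpha-\alpha u+\alpha-1}{\alpha-1}\quad(\alpha>1),\qquad \phi_1(u)=u\log u-u+1,$$

which include Kullback–Leibler (KL, $\alpha=1$) and $\chi^2$ ($\alpha=2$).

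Ghosh, Squillante and Wollega [4, 5] solve the inner maximization on a batch $\mathcal M$ of size $M$, drawn uniformly without replacement. They give the batch the inflated radius

$$r=\rho+c_0\Big(\frac1M-\frac1N\Big)^{(1-\delta)/2},\tag{1}$$

where $c_0>0$ and $\delta>0$ is small. The purpose is to keep the renormalized restriction of the optimal weights feasible with high probability, on the way to a gradient bias bound for a given data set.

Other analyses keep $r=\rho$ and sample independently. Levy et al. [7] show that the batch value is then biased downward, by $O(\sqrt{\log M/M})$ for $\chi^2$ and bounded losses. Duchi and Namkoong [3] and Li [8] study the optimal estimation error, which has order $M^{-1/2}$ for $\chi^2$ and $1/\log M$ for KL. Corrections for the downward bias of other risk estimators appear in [11, 12].

We ask how much inflation *removes* the downward bias on every data set. Define the worst-case shortfall

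$$B(r):=\max_{z\in[0,1]^N}\big\{R_{N,\rho}(z)-\mathbb E\,R_{M,r}(z_{\mathcal M})\big\}\ \ge 0 .$$

Call $r$ *safe* if $B(r)=0$, and let $r^*\in[0,\infty]$ be the infimum of the safe radii. By translation and scaling, a safe radius satisfies

$$R_{N,\rho}(z)\ \le\ \mathbb E\,R_{M,r}(z_{\mathcal M})\ \le\ R_{N,r}(z)\qquad\text{for all } z\in\mathbb R^N.\tag{2}$$

The second inequality always holds: if $W$ is optimal for the batch, then $w_i=\mathbb E[W_i\mid i\in\mathcal M]$ belongs to $\mathcal W_N(r)$ by Jensen's inequality.

The middle term of (2) is the objective that stochastic sub-gradient descent minimizes when $M$ and $r$ are held fixed. Safety therefore means that the method optimizes an upper bound on the robust loss, whatever the model and the data. To our knowledge, neither $r^*$ nor the dependence of $B$ on $r$ has been determined before.

## 2. INFLATION RULE AND ANALYSIS

Our main result is that the batch must be allowed to discard the same *number* of points as the full problem. If $\rho$ is the radius that just allows $j\ge32$ points to receive zero weight, then for every $j<M<N$,

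$$r^*=\frac{j}{M-j}\quad(\chi^2),\qquad r^*=\log\frac{M}{M-j}\quad(\text{KL}),$$

and no radius is safe when $M\le j$. We prove this for every $\alpha\ge1$. For general $\phi$ and large data sets, we then show that $B(r)$ drops to an exponentially small value at $r\approx\rho N/M$. We find its order below this threshold and its exact value above it.

Define

$$\Delta(t):=t\,\phi(0)+(1-t)\,\phi\Big(\frac1{1-t}\Big)\quad(0\le t<1),\qquad \Delta(t):=\infty\quad(t\ge1).$$

By Jensen's inequality, $\mathcal W_n(r)$ contains a vector vanishing on $h$ given coordinates if and only if $r\ge\Delta(h/n)$. With $u=1/(1-t)$ we have $\Delta(t)/t=\phi(0)+\phi(u)/(u-1)$. This ratio is nondecreasing in $t$, and strictly increasing when $\phi$ is strictly convex. For $\phi_\alpha$,

$$\Delta(t)=\frac{(1-t)^{1-\alpha}-1}{\alpha-1},$$

which is read as $-\log(1-t)$ at $\alpha=1$. Let $J$ be the largest integer with $\Delta(J/N)\le\rho$.

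**PROPOSITION 1.** *For every $\phi$ and every $M<N$, we have $r^*\ge\max\{\Delta(J/M),\ \rho N/M\}$.*

*Proof.* Let $r$ be safe. First let $z$ equal $0$ on $J$ points and $1$ elsewhere. Then $R_{N,\rho}(z)=1$, so every batch must have value $1$. Some batch contains $\min\{J,M\}$ zeros, and hence $r\ge\Delta(J/M)$.

Next take $z=(1,0,\dots,0)$. Let $u$ and $u'$ be the largest coordinates attainable in $\mathcal W_N(\rho)$ and $\mathcal W_M(r)$. The full value is $u/N$ and the expected batch value is $u'/N$, so $1<u\le u'\le M$. Among $n$ weights with sum $n$ and $w_1=u$, the least value of $\sum\phi(w_i)$ is

$$b_n(u)=\phi(u)+(n-1)\,\phi\Big(1-\frac{u-1}{n-1}\Big).$$

This increases with $u\ge1$ and, by convexity, does not increase with $n$. Since $u<N$, maximality gives $b_N(u)=N\rho$. Thus $Mr\ge b_M(u')\ge b_N(u)=N\rho$. ∎

In particular, solving $r\ge\rho N/M$ shows that (1) can be safe only when

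$$N-M\le(c_0/\rho)^{2/(1+\delta)}\,N^{2\delta/(1+\delta)}.$$

We now show that the bounds of Proposition 1 are attained.

**THEOREM 2.** *Let $\phi=\phi_\alpha$ with $\alpha\ge1$, let $M<N$, and write $\rho=\Delta(j/N)$ with $j>0$ real.*

*(a) If $j\ge32$ and $M\ge j+1$, then $\Delta(j/M)$ is safe. Consequently, for every integer $j\ge32$ and every $M<N$,*
$$r^*=\Delta(j/M).$$

*(b) If $j<32$ and $M\ge200$, then $\Delta(j'/M)$ is safe for $j'=\min\{32,\ j+650\alpha(1/M-1/N)\}$. Consequently $r^*=\rho N/M+O(M^{-2})$, with a constant depending only on $\alpha$.*

The proof removes one point at a time. At these radii the renormalized restriction used in [5] is always feasible, but its expected value can be too small. We recover the difference from the divergence budget that is released when a low-weight point is removed.

*Proof. Step 1: unnormalized weights.* For a pmf $p$ on $n$ points, let $k(p)=(\sum p_i^\alpha)^{1/(1-\alpha)}$ be its effective sample size; for $\alpha=1$ this is the exponential of the entropy. Direct calculation gives

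$$\frac1n\sum_i\phi(np_i)=\Delta\Big(1-\frac{k(p)}n\Big),\qquad \min_{t>0}\sum_i\phi(tp_i)=n-k(p).$$

Hence, for every $n>j$,

$$R_{n,\Delta(j/n)}(z)=F_j(z):=\max\Big\{\frac{\sum v_iz_i}{\sum v_i}\ \Big|\ v\ge0,\ \sum_i\phi(v_i)\le j\Big\}.$$

The zero vector is infeasible because $\phi(0)=1$. Write $z_{-m}$ for $z$ without coordinate $m$. Part (a) follows by iterating the inequality

$$\frac1n\sum_{m=1}^nF_j(z_{-m})\ \ge\ F_j(z),\qquad n\ge j+2,\tag{3}$$

which we now prove.

*Step 2: optimality conditions.* Translate $z$ so that $F_j(z)=0$, and let $v$ be optimal. Put $k=\sum v_i$ and $a_i=v_iz_i$, so that $\sum a_i=0$. Since $v_{-m}$ is feasible,

$$F_j(z_{-m})\ge-\frac{a_m}{k-v_m}.\tag{4}$$

This proves (3) if every $a_i$ is zero, so assume otherwise.

The vector $v$ also maximizes $\sum v_iz_i$ over the feasible set. Slater's condition holds, and the Lagrange multiplier is positive because some $z_i>0$. Thus $\sum\phi(v_i)=j$ and, after scaling $z$, we have $z_i=\phi'(v_i)$ whenever $v_i>0$. It follows that $a_i=\alpha(\phi(v_i)+v_i-1)$ for all $i$. Summing gives $k=n-j\ge2$.

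Relabel so that $v_1=\max_i v_i>1$. Let $\mathcal L=\{i\mid v_i<1\}$ and

$$U=\sum_{i\in\mathcal L}|a_i|=\sum_{i\notin\mathcal L}a_i>0.$$

By (4), the indices outside $\mathcal L$ contribute at least $-U/(k-v_1)$ to the sum in (3).

When $m\in\mathcal L$ is removed, multiply the other weights in $\mathcal L$ by $1-\epsilon_m$, where $\epsilon_m\in[0,1]$. The result is feasible if

$$G(\epsilon_m)\le\phi(v_m),\qquad G(\epsilon):=\sum_{i\in\mathcal L}\big[\phi((1-\epsilon)v_i)-\phi(v_i)\big].\tag{5}$$

Its value is at least $[\,|a_m|+\epsilon_m(U-|a_m|)\,]/k$. Summing over $m$ shows that (3) holds provided

$$\sum_{m\in\mathcal L}\epsilon_m-\max_{m\in\mathcal L}\epsilon_m\ \ge\ \frac{v_1}{k-v_1}.\tag{6}$$

*Step 3: the choice of $\epsilon_m$.* Define

$$V=\sum_{i\ne1}\min\{v_i,1\},\qquad e^{-s}=\frac V{n-1},\qquad A=Vs,\qquad X=n-1-V=A\,\frac{e^s-1}s .$$

Then $0<V\le k-v_1$, so $X\ge j$ and $s>0$. The inequality $\phi'(u)\ge\alpha\log u$ and the concavity of $-u\log u$ give

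$$v_1\log v_1\le U/\alpha\le A.\tag{7}$$

The function $\psi(t)=-\phi'(e^{-t})$ is concave with $\psi(0)=0$. Put $\lambda=\psi(s)\le\alpha s$. Then $\psi(t)\le\lambda t/s$ for $t\ge s$, and the reverse inequality holds for $0\le t\le s$.

The map $u\mapsto\phi((1-\epsilon)u)-\phi(u)$ is concave, and it is nonnegative at $u=1$. Apply Jensen's inequality to the $n-1$ terms of $V$. Since $\int_0^\epsilon-\log(1-t)\,dt\le\epsilon^2$, we obtain

$$G(\epsilon)\le V\int_0^\epsilon\psi\big(s-\log(1-t)\big)\,dt\le\frac{\lambda\epsilon}s\,(A+V\epsilon).\tag{8}$$

With $\mu=(1-e^{-s})/s<1$, we also have

$$\phi(e^{-s})=\int_0^se^{-t}\psi(t)\,dt\ge\lambda(\mu-e^{-s}).$$

The tangent to $\phi$ at $e^{-s}$ therefore gives $\phi(u)\ge\lambda(\mu-u)_+$ for all $u\ge0$. Now choose

$$\epsilon_m=\frac{s\,(\mu-v_m)_+}{A+1}.$$

Then $\epsilon_m\le\min\{s,1\}/(A+1)$ and $V\epsilon_m\le1$. So (8) gives $G(\epsilon_m)\le\lambda(\mu-v_m)_+$, which proves (5). Moreover,

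$$\sum_{m\in\mathcal L}\epsilon_m\ge\frac{s\,[(n-1)\mu-V]}{A+1}=\frac{X-A}{A+1}.$$

To establish (6), it remains to show that

$$\frac{X-A-\min\{s,1\}}{A+1}\ \ge\ \frac{v_1}{k-v_1}\qquad\text{whenever }X\ge32.\tag{9}$$

*Step 4: proof of (9).* If $A\le1$, then (7) gives $v_1<1.77$. The right side of (9) is then below $8$, while the left side is at least $15$.

Suppose $A>1$. Since $k-v_1\ge A/s$, it suffices to prove

$$A\,q(s)\ge1+v_1+v_1/A,\qquad q(s):=\frac{e^s-1-s}{s^2}.$$

From (7) and $u\log u\ge3u-e^2$ we get $v_1\le(A+e^2)/3$. Also $v_1/A\le\min\{v_1,1/\log v_1\}\le1.77$. Hence it is enough that $A(q(s)-\frac13)\ge5.24$.

For $s\ge5$ this holds because $q$ is increasing and $q(5)-\frac13>5.36$. For $s\le5$, consider

$$g(s):=q(s)-\frac13-\frac{e^s-1}{6s}=\sum_{i\ge1}\frac{s^i}{(i+1)!}\Big(\frac1{i+2}-\frac16\Big).$$

The coefficients are positive for $i<4$, zero at $i=4$, and negative for $i>4$. Thus $g(s)/s^4$ is decreasing. Since $g(5)>0.44$, we have $g\ge0$ on $(0,5]$. Therefore $A(q(s)-\frac13)\ge X/6>5.24$. This proves (3), and the formula for $r^*$ follows from Proposition 1.

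*Step 5: part (b).* Let $j<32$ and $n>200$. We prove (3) with $j$ replaced, on the left side only, by $\min\{32,\ j+650\alpha/n^2\}$. If this minimum is $32$, use part (a) and $F_j\le F_{32}$. If $X\ge32$, Steps 2–4 apply unchanged.

In the remaining case $A\le X<32$, so $v_1<13$ by (7). For *every* removed index $m$, multiply the remaining weights in $\mathcal L$ by $1-\epsilon$, where $\epsilon=20/n^2$. By (8), the added cost is at most $650\alpha/n^2$.

The numerator of the resulting value is $\epsilon U+(1-\epsilon)|a_m|$ for $m\in\mathcal L$, and $\epsilon U-a_m$ otherwise. The denominator lies between $(1-\epsilon)(k-v_1)$ and $k$. The values therefore sum to at least

$$U\Big[\frac{1+(n-1)\epsilon}k-\frac1{(1-\epsilon)(k-v_1)}\Big].$$

This is nonnegative, because $(1-\epsilon)(1+(n-1)\epsilon)\ge1+19/n$ while $v_1/(k-v_1)\le13/(n-45)\le17/n$.

Iterating from $n=N$ down to $n=M+1$ proves safety. The estimate of $r^*$ follows from Proposition 1, the bound $j\le N\rho$, and $\Delta(t)=t+O(t^2)$. ∎

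**REMARK 1.** *Let $Z_1,Z_2,\dots$ be exchangeable and integrable, and let $j\ge32$. Since $n\Delta(j/n)\to j$, the quantities $F_j(Z_1,\dots,Z_n)$ are generalized empirical likelihood upper confidence bounds of the type studied in [2]. Inequality (3) says that, for $n\ge j+1$, they form a reverse submartingale in the exchangeable filtration. In particular, their expectation is nonincreasing in $n$ for every distribution. Manole and Ramdas [9] use this leave-one-out route for convex functionals of the empirical measure. The robust value is a concave functional, and it is the shrinking radius that reverses the inequality.*

We have not optimized the constant $32$. The next result shows that some lower bound on $j$ is needed, because $\rho(N-1)/(M-1)>j/(M-j)$ for $\chi^2$ when $0<j<1$.

**PROPOSITION 3.** *For $\chi^2$ with $\rho\le1/(N-1)$ and $2\le M<N$, we have $r^*=\rho(N-1)/(M-1)$.*

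*Proof.* When $r\le1/(n-1)$, nonnegativity in $\mathcal W_n(r)$ follows from the other constraints. Then $R_{n,r}(z)=\bar z+\sqrt r\,\mathrm{sd}(z)$, where $\mathrm{sd}(z)^2=\frac1n\sum(z_i-\bar z)^2$. It therefore suffices to prove

$$\big(\mathbb E\,\mathrm{sd}(z_{\mathcal M})\big)^2\ge\frac{M-1}{N-1}\,\mathrm{sd}(z)^2,\tag{10}$$

since direct calculation gives equality at $z=(1,0,\dots,0)$.

Draw two independent batches. Match each common point to itself, and match the other points uniformly at random. By Cauchy–Schwarz, the left side of (10) is at least the expected empirical covariance $Q(z)$ of the matched losses.

The quadratic form $Q$ is invariant under permutations and under adding constants, so it is a multiple of $\mathrm{sd}(z)^2$. For $z=(1,0,\dots,0)$, Cauchy–Schwarz is an equality in every realization. The multiple is therefore $(M-1)/(N-1)$. ∎

Lastly, we turn to general divergences and to the size of $B(r)$. We assume:

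- (i) $\phi(u)/u\to\infty$ as $u\to\infty$;
- (ii) as in the continuity condition of [5], there are $\kappa,\zeta_0>0$ such that $\phi(tu)\le\phi(u)+\kappa|t-1|(1+\phi(u))$ for all $u\ge0$ and $|t-1|\le\zeta_0$;
- (iii) $\phi(0)-\phi(u)=O(u^a)$ as $u\downarrow0$, for some $a\in(0,1]$.

Every $\phi_\alpha$ satisfies these; for (ii), use $\phi_\alpha(tu)=t^\alpha\phi_\alpha(u)+u\phi_\alpha(t)+(t^\alpha-1)(u-1)$. Iterating (ii) shows that $\phi$ grows at most polynomially.

Let $K(b)$ be the solution $u\ge1$ of $\phi(u)=b$. Let $H$ be the hypergeometric number of points that $\mathcal M$ takes from a fixed set of size $J$, and define

$$d(h):=\min_{w\in\mathcal W_M(r)}\frac1M\sum_{i\le h}w_i.$$

Call $N$ *regular* for $\rho$ if $\Delta((J+1)/N)-\rho\ge N^{-3}$. For each $N$, this excludes a set of radii of measure at most $N^{-2}$. By Borel–Cantelli, all large $N$ are regular for almost every $\rho$. For $\chi^2$ the same holds for every rational $\rho$.

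**THEOREM 4.** *Assume (i)–(iii), and fix $\rho>0$ and $\gamma\in(0,1]$. There are positive constants $C,\tau,M_0$, depending only on $\phi,\rho,\gamma$, such that the following hold for $M_0\le M\le N$.*

*(a) If $r\ge\rho$ and $(1+\gamma)Mr\le N\rho$, then $B(r)\ge C^{-1}K(Mr)/(Mr)$.*

*(b) If $r\ge(1+\gamma)\rho$ and $K(Mr)\le\tau M$, then $B(r)\le C\,K(Mr)/(Mr)$.*

*(c) If $Mr\ge(1+\gamma)N\rho$, $K(N\rho)\le\tau M$, and $N$ is regular, then*
$$B(r)=\mathbb E\,d(H).$$

Where (a) and (b) both apply, the shortfall has order $(Mr)^{-1/2}$ for $\chi^2$ and $1/\log(Mr)$ for KL. At fixed $r$ these orders agree with [8]. The theorem shows that multiplying the radius by a factor reduces the shortfall as much, up to constants, as multiplying the batch size by that factor. In case (c), $d(h)=0$ whenever $\Delta(h/M)\le r$, so Hoeffding's inequality makes $B(r)$ exponentially small in $M$.

We will use the following truncation bound, which also appears in [8]. If $\sum\phi(w_i)\le N\rho$ and $T>1$, then

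$$\frac1N\sum_i(w_i-T)_+\le\frac{\rho\,T}{\phi(T)},\tag{11}$$

because $u/\phi(u)$ is nonincreasing for $u>1$. The main step is to show that spare budget produces a strict gain on typical batches. Write $y^+$ and $y^-$ for the positive and negative parts of $y$.

**LEMMA 5.** *There are $c,\tau,M_0>0$, depending only on $\phi,\rho,\gamma$, with the following property. Let $M\ge M_0$ and $r\ge(1+\gamma)\rho$. Let $w\in[0,\tau M]^N$ satisfy $\sum\phi(w_i)\le N\rho$ and $(1-\tau)N\le\sum w_i\le N$. Suppose that either $\max_i\phi(w_i)\le\tau Mr$ or $Mr\ge(1+\gamma)N\rho$. Then, for every $y$ with $\sum w_iy_i=0$, there is an event $\mathcal A$ such that $\mathbb P(\mathcal A^c)\le e^{-2cM}$ and*

$$\mathbb E\big[\mathbb I_{\mathcal A}\,R_{M,r}(y_{\mathcal M})\big]\ge\tau Y,\qquad Y:=\frac1N\sum_i w_iy_i^-.$$

*Proof.* Put $r'=r/(1+\gamma/2)$, so that $r'-\rho\ge\gamma r/6$. Choose $\sigma\in(0,\min\{\zeta_0,1\}]$ such that

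$$(1+\kappa\sigma)r'+\kappa\sigma\le r\qquad\text{for all }r\ge\rho.\tag{12}$$

By (ii), batch weights of cost at most $Mr'$ still have cost at most $Mr$ after each is multiplied by a factor in $[1-\sigma,1+\sigma]$. Let $\beta=\sigma/8$ and $\omega=\beta/20$, and take $\tau\le\omega$.

We construct two sets of weights. For the first, fix $T_0>1$ with $\rho T_0/\phi(T_0)\le\beta$ and let $\tilde w_i=\min\{w_i,T_0\}$. By (11), the mean of $\tilde w$ lies in $[1-2\beta,1]$. Let $\mathcal A$ be the event

$$\Big|\frac1M\sum_{i\in\mathcal M}\tilde w_i-1\Big|\le3\beta,\qquad\sum_{i\in\mathcal M}\phi(\tilde w_i)\le Mr'.$$

The summands are bounded by constants. Hoeffding's inequality, which holds without replacement [6], gives the bound on $\mathbb P(\mathcal A^c)$.

For the second, let $x_i=\nu w_i(1+\beta\,\mathbb I\{y_i>0\})$, with $\nu$ chosen so that $\sum x_i=N$. Then $(1+\beta)^{-1}\le\nu\le(1-\tau)^{-1}$. Let $\mathcal G$ be the part of $\mathcal A$ on which

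$$\Big|\frac1M\sum_{i\in\mathcal M}x_i-1\Big|\le\omega,\qquad\sum_{i\in\mathcal M}\phi(w_i)\le Mr'.$$

Normalize $x_{\mathcal M}$ to have sum $M$ on $\mathcal G$, and do the same with $\tilde w_{\mathcal M}$ on $\mathcal A\setminus\mathcal G$. The results differ from $w_{\mathcal M}$ and $\tilde w_{\mathcal M}$, respectively, by factors in $[1-\sigma,1+\sigma]$, so both are feasible. Hence

$$R_{M,r}(y_{\mathcal M})\ge\begin{cases}\frac1M\sum_{i\in\mathcal M}x_i\big[(1-\omega)y_i^+-(1+2\omega)y_i^-\big]&\text{on }\mathcal G,\\[4pt]-\frac3M\sum_{i\in\mathcal M}x_iy_i^-&\text{on }\mathcal A\setminus\mathcal G.\end{cases}\tag{13}$$

We claim that $\mathbb P(\mathcal G^c\mid i\in\mathcal M)\le\omega$ for every $i$. A batch conditioned to contain $i$ is obtained from an unconditioned batch by exchanging at most one point. This changes each sum by at most its largest possible term. We check the conditions defining $\mathcal G$ in turn.

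- The sum of the $x_i$ has mean $M$, terms at most $2\tau M$, and variance at most $2\tau M^2$.
- The condition on $\sum\phi(w_i)$ is automatic if $Mr\ge(1+\gamma)N\rho$. Otherwise this sum has mean at most $Mr'-\gamma Mr/6$, terms at most $\tau Mr$, and variance at most $\tau(Mr)^2$.
- The two sums defining $\mathcal A$ have bounded terms and margins of order at least $M$.

Chebyshev's inequality proves the claim for small $\tau$ and large $M_0$.

Now take expectations in (13), using $\mathbb P(i\in\mathcal M)=M/N$ and $\sum w_iy_i^+=NY$. This gives

$$\mathbb E\big[\mathbb I_{\mathcal A}R_{M,r}(y_{\mathcal M})\big]\ge\nu Y\big[(1+\beta)(1-\omega)^2-1-5\omega\big]\ge\nu Y(\beta-9\omega)\ge\tau Y.\qquad∎$$

*Proof of Theorem 4.* Write $b=Mr\ge M\rho$. By (i), $K(b)/b\to0$ as $M\to\infty$, uniformly in $r$. We enlarge $M_0$ as needed.

(a) Let $z$ be the indicator of $m=\lfloor N\rho/((1+\gamma)b)\rfloor$ points, so that $m\ge N\rho/(4b)$. Give each of them weight $(1+\sigma)K(b)$. By (ii) and (12), their total cost is at most $N\rho(1+\gamma/2)/(1+\gamma)$. Their total weight is $o(N)$, so the other points can share the remaining weight equally at cost $o(N)$. Thus

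$$R_{N,\rho}(z)\ge(1+\sigma)K(b)\,m/N.$$

No batch weight exceeds $K(b)$, so the expected batch value is at most $K(b)m/N$. The difference is at least $\sigma\rho K(b)/(4b)$.

(b) Fix $z\in[0,1]^N$, and let $w$ be its optimal weights truncated at $K(\tau b)$. By (11), the lost mass satisfies

$$\ell:=1-\frac1N\sum_i w_i\le\frac{\rho K(b)}{\tau b}\le\tau.$$

Also $w_i\le\tau M$ and $\phi(w_i)\le\max\{\phi(0),\tau b\}=\tau b$. Let $t=\sum w_iz_i/\sum w_i$, which is at least $R_{N,\rho}(z)-\ell$. Apply Lemma 5 to $y=z-t$, and use $y\ge-1$ on $\mathcal A^c$. The shortfall is then at most $\ell+e^{-2cM}$. The last term is at most $K(b)/b$, because $b\le\phi(\tau M)$ is polynomial in $M$.

(c) The data set with $J$ zeros and $N-J$ ones has shortfall exactly $\mathbb E\,d(H)$.

For the upper bound, fix $z\in[0,1]^N$ with optimal weights $w$. Let $y=z-R_{N,\rho}(z)$, $u=e^{-cM}$ and $\mathcal Z=\{i\mid w_i<u\}$. Note that $N\le\phi(\tau M)/\rho$ is polynomial in $M$.

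We first show that $|\mathcal Z|\le J$. Otherwise put $t=(J+1)/N$, which is bounded away from $1$ by (i). Jensen's inequality and (iii) give

$$\rho\ge t\,\phi(u)+(1-t)\,\phi\Big(\frac{1-tu}{1-t}\Big)\ge\Delta(t)-O(u^a),$$

which contradicts regularity.

For $i\notin\mathcal Z$ we have $y_i\ge-Ne^{cM}Y$. On any batch, the weights that put the least mass on $\mathcal Z$ therefore give

$$R_{M,r}(y_{\mathcal M})\ge-d(|\mathcal M\cap\mathcal Z|)-Ne^{cM}Y.$$

Use this bound on $\mathcal A^c$. On $\mathcal A$ use Lemma 5, which applies because $w_i\le K(N\rho)\le\tau M$. Since $d$ is nonnegative and nondecreasing,

$$\mathbb E\,R_{M,r}(y_{\mathcal M})\ge(\tau-Ne^{-cM})\,Y-\mathbb E\,d(H)\ge-\mathbb E\,d(H).\qquad∎$$

**COROLLARY 6.** *Let $\phi$ be strictly convex and satisfy (i)–(iii). Fix $\rho>0$ and $f\in(0,1)$. For all sufficiently large regular $N$ and all $M\le fN$,*
$$r^*=\Delta(J/M).$$

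*Proof.* By Proposition 1, we need only show that $r=\Delta(J/M)$ is safe when $M>J$. We have $J/N\to t_0\in(0,1)$, where $\Delta(t_0)=\rho$, and we may assume $f>t_0$. Because $\Delta(t)/t$ is strictly increasing,

$$\frac{Mr}N\ge f\,\Delta\Big(\frac J{fN}\Big)\longrightarrow f\,\Delta(t_0/f)>\rho.$$

Also $K(N\rho)=o(N)=o(M)$. So Theorem 4(c) applies with a fixed $\gamma$. Since $H\le J$, we have $d(H)=0$ and hence $B(r)=0$. ∎

The rule of Theorem 2 thus extends beyond the Cressie–Read family and beyond integer $j$. In this regime the least safe radius depends on $\rho$ only through the integer $J$.

## 3. NUMERICAL RESULTS

We evaluate the formulas above for $\chi^2$ with $N=33{,}000$ and $\rho=0.1$, the radius used in the experiments of [5]. Here $j=3{,}000$, so Theorem 2 gives $r^*$ exactly. For comparison, we take (1) with $c_0=1$ in the limit $\delta\to0$.

The last column concerns the losses $(1,0,\dots,0)$. It reports the fraction $\sqrt{r(M-1)/(\rho(N-1))}$ of the robustness premium $R_{N,\rho}(z)-\bar z$ that the batch recovers in expectation under (1).

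| $M$ | Radius (1) | Threshold $\rho N/M$ | Least safe radius $r^*$ | Premium recovered under (1) |
|---|---|---|---|---|
| 3,000 | 0.1174 | 1.10 | none | 33% |
| 6,000 | 0.1117 | 0.55 | 1 | 45% |
| 16,500 | 0.1055 | 0.20 | 2/9 | 73% |
| 30,000 | 0.1017 | 0.11 | 1/9 | 96% |

With half of the data in the batch, safety requires the radius to more than double, whereas (1) raises it by less than 6%. These are guarantees on the expected objective over all data sets. On a particular data set, a much smaller inflation may suffice.
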